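# How Far Margin Cost Functions Can Be Optimized with a Base Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason, Bartlett and Baxter bounded the error of a convex combination of classifiers by the sample average of a nonconvex cost function of the margin. They asked for algorithms that reduce such a cost by choosing the base classifiers as well as their weights. We determine what these algorithms can guarantee, in the worst case over finite base classes $H$ closed under negation. For every Lipschitz cost function $C$ and every margin distribution $\mu$ we identify a threshold $V_C(\mu)$. If some combination has margin distribution close to $\mu$, the threshold can be approached with a number of base learner calls independent of $H$ and of the sample. Improving on it by any constant requires $\Omega(|H|)$ calls. It is also NP-hard for two-level decision trees, although their base learner runs in polynomial time. The optimal algorithm minimizes a convex cost and then draws a random committee. It follows that a non-increasing Lipschitz cost with $C(0)>C(1)$ can be minimized with few calls only if it is convex or a single base classifier is always optimal. For the cost function $C_\theta$ of the DOOM algorithm, the best approximation ratio tends to 6 as $\theta\to0$.

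**Keywords:** voting methods, margins analysis, boosting, hardness of approximation

## 1. Introduction

A cost function used for learning has two jobs. Its sample average should say something about the error of a classifier, and an algorithm should be able to make that average small. For voting methods the first job is well understood. This paper concerns the second.

Let $H$ be a finite class of functions from $X$ to $\{-1,1\}$, closed under negation. Its convex hull $\mathrm{co}(H)$ consists of the combinations $f=\sum_t w_th_t$ with $\sum_t|w_t|\le1$. The *margin* of $f$ on an example $(x,y)$ is $yf(x)$. Schapire et al. (1998) bounded the error of $f$ using the proportion of small margins in a sample $S$. Mason, Bartlett and Baxter (2000) replaced this proportion by the sample average $\mathbf E_S[C(yf(x))]$ of a more general *margin cost function* $C:[-1,1]\to\mathbb R$. We shall use the following later result of this kind, with the constant given by Shalev-Shwartz and Ben-David (2014, Chapter 26).

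**Theorem 1** (*Koltchinskii & Panchenko* (2002))**.** *If $C$ is $L$-Lipschitz and $S$ consists of $m$ independent examples from a distribution $P$, then*
$$\mathbf E\sup_{f\in \mathrm{co}(H)}\Big(\mathbf E_P[C(yf(x))]-\mathbf E_S[C(yf(x))]\Big)\le 2L\sqrt{\frac{2\ln|H|}{m}} .$$

Costs that closely follow the misclassification indicator are not convex. Mason, Bartlett and Baxter minimized one such cost heuristically, using an algorithm called DOOM to reweight classifiers chosen by AdaBoost. They remarked that exact minimization is NP-hard, and proposed that the cost should also guide the choice of classifiers. DOOM II (Mason, Baxter, Bartlett, & Frean, 2000) and BrownBoost (Freund, 2001) both select classifiers using nonconvex costs.

Such algorithms reach $H$ through a *base learner*. Given real weights $q(x)$ on finitely many points, it returns an $h\in H$ maximizing $\sum_xq(x)h(x)$. This is exact minimization of a weighted training error, with relabelling allowed. By a *voting method* we mean any procedure, possibly randomized, that sees $S$, learns about $H$ only by calling the base learner, and outputs a combination of the returned classifiers with $\sum_t|w_t|\le1$.

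We ask how small a cost a voting method can guarantee when a combination with good margins exists. Earlier lower bounds leave this open. Long and Servedio (2010, 2011) and Ben-David et al. (2012) showed that minimizers of *convex* costs can classify poorly. In particular, their error can exceed the best error at margin $\theta$ by a factor of order $1/\theta$. These results do not constrain nonconvex methods. For $d$ explicitly listed base predictors, Diakonikolas, Kane and Manurangsi (2020) ruled out, under the Gap Exponential Time Hypothesis, approximating the margin error within a factor below 2 in time $d^{o(1/\theta^2)}$. Their result concerns one cost and does not locate an approximation threshold.

We find the threshold for every Lipschitz cost and every margin distribution. The result has the same form as several in combinatorial optimization, where a relaxation followed by rounding proves to be optimal (Raghavendra, 2008; Vondrák, 2013; Barman, Fawzi, & Fermé, 2021). Here the rounding is a weighted version of the random vote that Mason, Bartlett and Baxter used to define their admissible cost functions.

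Section 2 defines the threshold, and Section 3 gives an algorithm that attains it. Section 4 proves two matching lower bounds, one on the number of calls and one on computation. Section 5 gives the consequences for particular costs and for test error, and Section 6 concludes.

## 2. Theory

Throughout, $C$ is $L$-Lipschitz with $L>0$, and $0<\epsilon<1$. We write $\mu_f$ for the distribution of the margins of $f$ on $S$. The distance $W(\mu,\mu')$ is the least value of $\mathbf E|\alpha-\alpha'|$ over couplings of $\alpha\sim\mu$ and $\alpha'\sim\mu'$. Thus $|\mathbf E_\mu C-\mathbf E_{\mu'}C|\le L\,W(\mu,\mu')$.

Suppose that a convex combination $g$ has margin $\beta$ on some example. A classifier drawn according to the weights of $g$ casts a vote $yh(x)$ with mean $\beta$. Combining several draws with $g$ itself randomizes the margin, which may reduce a nonconvex cost. The following definition records the effect.

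**Definition 2.** A *committee* is a finite sequence $a=(a_0,\dots,a_N)$ of reals with $\sum_j|a_j|\le1$. Put
$$C^a(\beta)=\mathbf E\,C\Big(a_0\beta+\sum_{j=1}^Na_jZ_j\Big),$$
where the $Z_j\in\{-1,1\}$ are independent with mean $\beta$. For a finitely supported distribution $\pi$ on committees, put $C^\pi=\mathbf E_{a\sim\pi}C^a$. A *surrogate* for $C$ is a continuous convex function $\phi$ on $[-1,1]$ such that $\phi\ge C^\pi$ for some $\pi$. Finally, define
$$V_C(\mu)=\inf\{\mathbf E_\mu\phi:\ \phi\text{ is a surrogate for }C\}.$$

For example, $a=(1)$ shows that every continuous convex upper bound on $C$ is a surrogate. The committee $a=(0,1)$ shows that the chord joining $(-1,C(-1))$ to $(1,C(1))$ is also one, even where it lies below $C$. The committee $(0,1/N,\dots,1/N)$ gives the averaging operation in Definition 2 of Mason, Bartlett and Baxter (2000).

The lower bounds use a dual description. Write $\nu\preceq\mu$ if there are random variables $\beta\sim\nu$ and $\alpha\sim\mu$ with $\mathbf E[\alpha\mid\beta]=\beta$.

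**Theorem 3.** *The infimum defining $V_C(\mu)$ may be restricted to $L$-Lipschitz surrogates. Moreover,*
$$V_C(\mu)=\max_{\nu\preceq\mu}\ \inf_a\ \mathbf E_\nu C^a. \tag{1}$$

**Proof:** Realize the votes as $Z_j(\beta)=\mathrm{sgn}(\beta-U_j)$, with independent $U_j$ uniform on $[-1,1]$. Then $\mathbf E|Z_j(\beta)-Z_j(\beta')|=|\beta-\beta'|$, so every $C^\pi$ is $L$-Lipschitz. If $\phi\ge C^\pi$ is a surrogate, the function
$$\tilde\phi(x)=\min_{z\in[-1,1]}\big(\phi(z)+L|x-z|\big) \tag{2}$$
is convex and $L$-Lipschitz on $\mathbb R$, and satisfies $C^\pi\le\tilde\phi\le\phi$ on $[-1,1]$. This proves the first claim.

For a continuous convex $\psi$, the lowest vertical translate of $\psi$ that lies above $C^\pi$ is $\psi+\max(C^\pi-\psi)$. Hence
$$V_C(\mu)=\inf_{\pi,\psi}\ \max_\nu\ \big(\mathbf E_\nu C^\pi+\mathbf E_\mu\psi-\mathbf E_\nu\psi\big),$$
where $\nu$ ranges over all distributions on $[-1,1]$. These form a weakly compact convex set. The expression is affine and continuous in $\nu$, and affine in $(\pi,\psi)$. By the minimax theorem (Fan, 1953), we may exchange the infimum and the maximum.

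The infimum of $\mathbf E_\mu\psi-\mathbf E_\nu\psi$ is zero if $\mathbf E_\nu\psi\le\mathbf E_\mu\psi$ for every continuous convex $\psi$, and is $-\infty$ otherwise. Strassen (1965) proved that this condition is equivalent to $\nu\preceq\mu$, which gives (1). ∎

## 3. Algorithm

The algorithm has two stages, as in the original experiments with DOOM. The first selects classifiers by minimizing a convex cost. The second changes only their weights.

**Theorem 4.** *For each surrogate $\phi$ for $C$, there is a voting method that makes $\lceil16/\epsilon^2\rceil$ calls and, for every $H$ and $S$, returns $f$ with*
$$\mathbf E_S[C(yf(x))]\le\min_{f^*\in \mathrm{co}(H)}\mathbf E_S[\phi(yf^*(x))]+L\epsilon .$$
*Consequently, for each $\mu$, there is a voting method that makes $\lceil64/\epsilon^2\rceil$ calls and has cost at most*
$$V_C(\mu)+L\min_{f^*\in\mathrm{co}(H)}W(\mu_{f^*},\mu)+L\epsilon .$$

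**Proof:** By (2), we may assume that $\phi$ is convex and $L$-Lipschitz on $\mathbb R$, with $\phi\ge C^\pi$ on $[-1,1]$. Let $\psi(x)=\mathbf E\phi(x+\epsilon U)$, with $U$ uniform on $[-1,1]$. Then $\psi$ is convex, $\phi\le\psi\le\phi+L\epsilon/2$, and $\psi'$ is $(L/\epsilon)$-Lipschitz.

The first stage is the method of Frank and Wolfe (1956); see also Zhang (2003). Start from $g_0=0$. At step $t$, one call finds an $h_t$ minimizing $\mathbf E_S[\psi'(yg_t(x))\,yh(x)]$. Set
$$g_{t+1}=(1-s_t)g_t+s_th_t,\qquad s_t=2/(t+2).$$
Let $e_t$ be the excess of $\mathbf E_S[\psi(yg_t(x))]$ over its minimum on $\mathrm{co}(H)$. Convexity and smoothness give
$$e_{t+1}\le(1-s_t)e_t+2Ls_t^2/\epsilon .$$
By induction, $e_t\le8L/(\epsilon(t+2))$ for $t\ge1$. After $\lceil16/\epsilon^2\rceil$ steps we therefore have a combination $g$ whose $\phi$-cost is within $L\epsilon$ of the minimum. Its weights are nonnegative and sum to one, since $s_0=1$.

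In the second stage, draw $a\sim\pi$. Draw $h'_1,\dots,h'_N$ independently according to the weights of $g$, as in the analysis of Schapire et al. (1998), and set $f=a_0g+\sum_ja_jh'_j$. For each example,
$$\mathbf E\,C(yf(x))=C^\pi(yg(x))\le\phi(yg(x)).$$
The number of possible draws is bounded independently of $H$ and $S$. We try them all and keep the best, which proves the first claim.

For the second, apply the first with accuracy $\epsilon/2$ to an $L$-Lipschitz surrogate satisfying $\mathbf E_\mu\phi\le V_C(\mu)+L\epsilon/2$. ∎

For fixed $C,\mu,\epsilon$, the functions and constants involved can be given finite rational descriptions at arbitrarily small loss. The method then runs in polynomial time whenever the base learner does.

Knowledge of $\mu$ can be dispensed with. By Theorem 3, $V_C$ is $L$-Lipschitz with respect to $W$. Running the method for each $\mu$ in a finite $\epsilon$-net thus gives cost at most $\min_{f^*}V_C(\mu_{f^*})+3L\epsilon$, with a number of calls depending only on $\epsilon$.

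## 4. Lower bounds

Both constructions use a pair $(\beta,\alpha)$ attaining the maximum in (1). The members of one special group of classifiers cast votes of mean $\alpha$, so their average has margin close to $\alpha$. Taken one at a time, however, they look like classifiers whose votes have mean $\beta$.

### 4.1. *The number of calls*

Let $X$ be finite, and let the base learner break ties by a fixed ordering of $\{-1,1\}^X$.

**Lemma 5.** *Let $d_1,\dots,d_n,p_1,\dots,p_K$ be random classifiers such that $(p_j,d_1,\dots,d_n)$ is exchangeable for each $j$. Put*
$$H_0=\{\pm d_1,\dots,\pm d_n\},\qquad H_1=H_0\cup\{\pm p_1,\dots,\pm p_K\}.$$
*An algorithm making at most $Q$ calls receives the same answers from $H_0$ and $H_1$, except with probability at most $KQ/(n+1)$.*

**Proof:** Fix the algorithm's random bits and an index $j$, and run it on $H_0\cup\{\pm p_j\}$. Call one of $p_j,d_1,\dots,d_n$ *exposed* if, up to sign, it equals some answer and differs from the other $n$ classifiers. At most $Q$ classifiers are exposed. The run does not depend on the order in which they are listed, so $p_j$ is exposed with probability at most $Q/(n+1)$.

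If $p_j$ is not exposed, all the answers lie in $H_0$. By induction on the calls, the run then coincides with the run on $H_0$, and neither $p_j$ nor $-p_j$ is preferred to any of its answers. If this holds for every $j$, these are also the answers for $H_1$. The union bound completes the proof. ∎

**Theorem 6.** *Let $\mu$ be a distribution on $[-1,1]$, let $n\ge5000/\epsilon^2$, and let $m\ge800\ln(2n)/\epsilon^2$. For every voting method making at most $\epsilon^2n/5000$ calls, there are a sample $S$ of size $m$ and a class $H$ with $|H|\le4n$ such that*

1. *some $f^*\in\mathrm{co}(H)$ has $W(\mu_{f^*},\mu)\le\epsilon$;*
2. *with probability at least $2/3$, the method's output has cost at least $V_C(\mu)-L\epsilon$.*

**Proof:** Let $\nu$ attain (1), and let $K=\lceil400/\epsilon^2\rceil\le n$. The sample consists of the points of $X=\{1,\dots,m\}$, all labelled 1.

Independently for each $i$, draw $(\beta_i,\alpha_i)$ with marginals $\nu,\mu$ and $\mathbf E[\alpha_i\mid\beta_i]=\beta_i$. Given these, draw independent signs $d_1(i),\dots,d_n(i)$ of mean $\beta_i$ and $p_1(i),\dots,p_K(i)$ of mean $\alpha_i$. Conditioned only on $\beta_1,\dots,\beta_m$, the classifiers $p_j,d_1,\dots,d_n$ are independent and identically distributed for each $j$. So Lemma 5 applies. Take $H=H_1$. We show that each of three events fails with probability at most $1/10$.

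First, the output lies in $\mathrm{co}(H_0)$. This follows from Lemma 5, since $KQ/(n+1)\le1/10$.

Second, $f^*=K^{-1}\sum_jp_j$ satisfies $W(\mu_{f^*},\mu)\le\epsilon$. Indeed, $\mathbf E|f^*(i)-\alpha_i|\le K^{-1/2}$. If $F$ is the distribution function of $\mu$ and $F_m$ is the empirical one of the $\alpha_i$, their expected distance is $\int_{-1}^1\mathbf E|F_m-F|\le m^{-1/2}$. Thus $\mathbf E\,W(\mu_{f^*},\mu)\le\epsilon/10$, and Markov's inequality applies.

Third, every member of $\mathrm{co}(H_0)$ has cost at least $V_C(\mu)-L\epsilon$. For fixed weights with $\|w\|_1\le1$,
$$\mathbf E\,C\Big(\sum_jw_jd_j(i)\Big)=\mathbf E_\nu C^{(0,w)}\ge V_C(\mu).$$
Apply Theorem 1 to the independent vectors $(d_1(i),\dots,d_n(i))$ and the $2n$ signed coordinate functions. The supremum there is nonnegative, as $f=0$ shows, and its mean is at most $L\epsilon/10$. Markov's inequality applies again.

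All three events hold with probability at least $0.7$. Hence there is a fixed choice of the classifiers for which they hold with probability at least $0.7$ over the method's random bits. ∎

The dependence on $|H|$ is nearly the largest possible. One call decides whether a sign pattern on the first $i$ examples extends to a member of $H$. So $O(m|H|)$ calls reveal the whole class on $S$, and the theorem needs only $m=O(\epsilon^{-2}\ln n)$.

### 4.2. *Computation*

Theorem 6 hides the class from the algorithm. We now show that the same threshold applies to a simple class that is completely known.

Suppose that the examples have both nominal attributes and $\pm1$-valued attributes. A *two-level tree* branches on all values of one nominal attribute. On each branch it outputs a constant $\pm1$, a binary attribute, or the negation of a binary attribute. Similar trees were studied by Auer, Holte and Maass (1995). Their base learner runs in polynomial time, since it can try each root and optimize the branches separately.

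We use the hardness of *label cover* (Arora et al., 1998; Raz, 1998). An instance consists of a biregular bipartite graph on vertex sets $A,B$, with label sets $\Sigma_A,\Sigma_B$ and a map $\rho:\Sigma_B\to\Sigma_A$ on each edge. A labelling $\sigma$ satisfies the edge $(u,v)$ if $\rho(\sigma(v))=\sigma(u)$. For every $\delta>0$, there is a polynomial-time reduction from satisfiability to instances with label sets of constant size, with the following property. If the formula is satisfiable, some labelling satisfies every edge. Otherwise, no labelling satisfies more than a fraction $\delta$ of the edges.

Our reduction consults several neighbours of one vertex and shows that any two rarely agree. This idea comes from the multi-prover system of Feige (1998).

**Theorem 7.** *Fix $C$, $\mu$ and $\epsilon$, and let $H$ be the class of two-level trees. There is a polynomial-time map from Boolean formulas to samples such that*

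1. *if the formula is satisfiable, some $f^*\in\mathrm{co}(H)$ has $W(\mu_{f^*},\mu)\le\epsilon$;*
2. *otherwise, every $f\in\mathrm{co}(H)$ has cost at least $V_C(\mu)-L\epsilon$.*

*In particular, it is NP-hard to achieve cost at most $V_C(\mu)-2L\epsilon$ on all samples admitting an $f^*$ as in part 1.*

**Proof:** *Discretization.* Take a pair $(\beta,\alpha)$ attaining (1). Divide $[-1,1]$ into intervals of length at most $\eta$, and let $I,J$ be the intervals containing $\beta,\alpha$. Replace $\alpha$ by a fixed rational point $\alpha'$ of $J$, and replace $\beta$ by $\beta'=\mathbf E[\alpha'\mid I]$. Then $|\alpha-\alpha'|\le\eta$, $|\beta-\beta'|\le2\eta$, and $\mathbf E[\alpha'\mid\beta']=\beta'$. Now perturb the positive probabilities of $(I,J)$ to rational values and recompute $\beta'$, which depends continuously on them.

Taking $\eta$ and the perturbation small, and dropping the primes, we obtain a pair with finitely many values, all values and probabilities being rational. It satisfies $\mathbf E[\alpha\mid\beta]=\beta$, the law of $\alpha$ is within $\epsilon/2$ of $\mu$, and
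$$\mathbf E\,C^a(\beta)\ge V_C(\mu)-L\epsilon/2\quad\text{for every committee }a. \tag{3}$$
The last property holds because every $C^a$ is $L$-Lipschitz.

*The sample.* Put $K=\lceil4/\epsilon^2\rceil$ and $\delta=\epsilon^2/12$, and construct the label cover instance. Replace each vertex of $B$ by $\lceil1/\delta\rceil$ copies. This preserves the best fraction of satisfied edges. It also ensures that a random edge at any $u\in A$ reaches any specified vertex with probability at most $\delta$.

Generate an example as follows.

1. Choose $u\in A$ uniformly, and choose $K$ independent uniform edges at $u$. Let their endpoints be $v_1,\dots,v_K$ and their maps be $\rho_1,\dots,\rho_K$. Denote this whole choice by $e$.
2. Independently, draw $\beta$ and a uniform label $y\in\{-1,1\}$.
3. Independently for each $\ell\in\Sigma_A$, draw $\alpha_\ell$ from the law of $\alpha$ given $\beta$. Then draw independent signs $Z_{1,\ell},\dots,Z_{K,\ell}$ of mean $\alpha_\ell$.

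The nominal attributes are $v_1,\dots,v_K$. For each $t\le K$, $v\in B$ and $s\in\Sigma_B$, there is a binary attribute
$$b_{t,v,s}=\begin{cases}yZ_{t,\rho_t(s)}&\text{if }v=v_t,\\1&\text{otherwise.}\end{cases}$$
There are polynomially many choices of $e$, all equally likely. The outcomes of steps 2 and 3 have rational probabilities with a constant common denominator. We can therefore list, in polynomial time, a sample $S$ with exactly this distribution.

*The satisfiable case.* Let $\sigma$ satisfy every edge. Let $h_t$ branch on the $t$th nominal attribute and output $b_{t,v,\sigma(v)}$ on branch $v$. Then $yh_t(x)=Z_{t,\sigma(u)}$. The margin of $f^*=K^{-1}\sum_th_t$ differs from $\alpha_{\sigma(u)}$ by at most $K^{-1/2}\le\epsilon/2$ in expected absolute value. This proves part 1.

*The unsatisfiable case.* Once $e$ is fixed, either a tree $h$ outputs a constant, or $yh(x)=\pm Z_{t,\ell}$ for a sign and a pair $(t,\ell)$ determined by $h$ and $e$. In the latter case, say that $h$ *reads* $(t,\ell)$. Two trees *collide* if they read $(t,\ell)$ and $(t',\ell)$ with $t\ne t'$.

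We claim that two fixed trees collide with probability at most $3\delta$ over $e$. A tree with root $r$ reads a pair with $t\ne r$ only if the attribute $b_{t,v,s}$ selected by $v_r$ has $v=v_t$. Given $u$ and the $r$th edge, this has probability at most $\delta$.

Outside these two events, one for each tree, a collision requires distinct roots $r,r'$ and
$$\rho_r(s(v_r))=\rho_{r'}(s'(v_{r'})). \tag{4}$$
Here $s(v)$ and $s'(v)$ are the third indices of the attributes that the trees use on branch $v$, chosen arbitrarily on constant branches. Label $B$ by $s$, and label each $u$ by the right side of (4), computed from a random edge at $u$. The expected fraction of satisfied edges equals the probability of (4). That probability is therefore at most $\delta$, proving the claim.

Now write $f=\mathbf E_{h\sim w}h$ for a distribution $w$ on trees. Given $e$, let $p_{t,\ell}$ be the probability that $h\sim w$ reads $(t,\ell)$, and put $p_\ell=\sum_tp_{t,\ell}$. Two independent draws collide with probability
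$$\kappa(e)=\sum_\ell\Big(p_\ell^2-\sum_tp_{t,\ell}^2\Big),$$
so $\mathbf E\,\kappa(e)\le3\delta$. The margin has the form
$$yf(x)=cy+\sum_{t,\ell}c_{t,\ell}Z_{t,\ell},\qquad |c_{t,\ell}|\le p_{t,\ell},\qquad |c|+\sum_\ell p_\ell\le1,$$
with coefficients depending only on $e$.

For each $\ell$, choose $t(\ell)$ maximizing $p_{t,\ell}$. Let $Y$ be obtained from the margin by replacing every $Z_{t,\ell}$ with $t\ne t(\ell)$ by $\beta$. Given $e$ and $\beta$, each $Z_{t,\ell}-\beta$ has mean zero and variance at most one, and the blocks belonging to different $\ell$ are independent. Hence
$$\mathbf E\big[(yf(x)-Y)^2\mid e,\beta\big]\le\sum_\ell(p_\ell-p_{t(\ell),\ell})^2\le\sum_\ell p_\ell(p_\ell-p_{t(\ell),\ell})\le\kappa(e).$$
It follows that $\mathbf E|yf(x)-Y|\le\sqrt{3\delta}=\epsilon/2$.

Given $e$ and $\beta$, the votes remaining in $Y$ are independent with mean $\beta$. The independent uniform sign $y$ has the same law as one further such vote multiplied by a uniform sign. Thus
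$$\mathbf E[C(Y)\mid e,\beta]=\tfrac12\big(C^{a^+}(\beta)+C^{a^-}(\beta)\big)$$
for two committees $a^\pm$ depending only on $e$. Since $\beta$ is independent of $e$, (3) gives $\mathbf E\,C(Y)\ge V_C(\mu)-L\epsilon/2$. Part 2 follows because $C$ is $L$-Lipschitz.

For the last statement, evaluating the cost of an algorithm's output to within $L\epsilon/3$ would decide satisfiability. ∎

## 5. Results

### 5.1. *Approximating the minimum cost*

For a Lipschitz function $\Phi$, write $\mathrm{opt}(\Phi)=\min_{f\in\mathrm{co}(H)}\mathbf E_S[\Phi(yf(x))]$. Let $\check\Phi$ be the largest convex function below $\Phi$. It is continuous, agrees with $\Phi$ at $\pm1$, and is affine on each maximal open interval where $\check\Phi<\Phi$.

Call a guarantee on the cost *easy* if, for every $\epsilon$, a voting method meets it to within $\epsilon$ using $O(1/\epsilon^2)$ calls and polynomial additional time. Call it *hard* if meeting it with probability $1/2$ requires $\Omega(|H|)$ calls in the worst case, and meeting it for two-level trees is NP-hard.

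**Corollary 8.** *Let $C$ and $\Phi$ be Lipschitz, and put*
$$\Delta(C,\Phi)=\inf_\pi\max_{\beta\in[-1,1]}\big(C^\pi(\beta)-\check\Phi(\beta)\big).$$
*The guarantee $\mathbf E_S[C(yf(x))]\le\mathrm{opt}(\Phi)+d$ is easy if $d\ge\Delta(C,\Phi)$, and hard otherwise.*

**Proof:** For every $\eta>0$, the function $\check\Phi+\Delta+\eta$ is a surrogate for $C$. Theorem 4 gives the first claim.

For the second, the minimax theorem gives a distribution $\nu$ with $\inf_a\mathbf E_\nu C^a=\mathbf E_\nu\check\Phi+\Delta$. Draw $\beta\sim\nu$. If $\check\Phi(\beta)=\Phi(\beta)$, put $\alpha=\beta$. Otherwise, let $\alpha$ be a random endpoint, with mean $\beta$, of the maximal interval around $\beta$ on which $\check\Phi<\Phi$. The law $\mu$ of $\alpha$ satisfies $\nu\preceq\mu$ and $\mathbf E_\mu\Phi=\mathbf E_\nu\check\Phi$. By (1), $V_C(\mu)\ge\mathbf E_\mu\Phi+\Delta$. Now apply Theorems 6 and 7 with $\epsilon$ sufficiently small. ∎

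Taking $\Phi=C$ identifies the costs that can be minimized.

**Corollary 9.** *Let $C$ be Lipschitz and non-increasing, with $C(0)>C(1)$. If $C$ is convex, attaining $\mathrm{opt}(C)$ is easy. If $C$ lies on or above its chord over $[-1,1]$, the best single base classifier attains $\mathrm{opt}(C)$. In every other case, attaining $\mathrm{opt}(C)+d$ is hard for some $d>0$.*

**Proof:** The first case is Theorem 4. In the second, the sample average of the chord is minimized at a base classifier, where it equals the cost.

It remains to show that if $\check C$ is not affine and $\Delta(C,C)\le0$, then $C$ is convex. Choose $\pi_k$ with $C^{\pi_k}\le\check C+o(1)$ uniformly. For $a\sim\pi_k$, put $s=\sum_{j\ge0}a_j$ and $q=\sum_{j\ge1}a_j^2$. Given $a$, the margin $Y_k(\beta)=a_0\beta+\sum_ja_jZ_j$ has mean $s\beta$ and variance $q(1-\beta^2)$.

Let $\tau>0$ be the smallest minimizer of $C$. By Jensen's inequality,
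$$\mathbf E\,\check C(s\tau)\le C^{\pi_k}(\tau)\le\min C+o(1).$$
Since $s\le1$ and $\check C>\min C$ to the left of $\tau$, we have $s\to1$ in probability.

Choose $\beta_0\in(-1,1)$ such that $\check C$ is not affine in any neighbourhood of $\beta_0$. Let $D\ge0$ be $\check C$ minus a supporting line at $\beta_0$. Then $D$ is strictly positive on at least one whole side of $\beta_0$. We have $\mathbf EY_k(\beta_0)\to\beta_0$ and $\mathbf E\,\check C(Y_k(\beta_0))\le\check C(\beta_0)+o(1)$, so $\mathbf E\,D(Y_k(\beta_0))\to0$. The expected deviation of $Y_k(\beta_0)$ to that side of $\beta_0$ therefore tends to zero. Because the mean tends to $\beta_0$, so does the expected deviation to the other side.

Hence $\mathbf Eq\to0$. Together with $s\to1$, this gives $C^{\pi_k}\to C$ pointwise, and so $C\le\check C$. ∎

The hard case includes the sigmoid $1-\tanh(\lambda\alpha)$ of DOOM II, for every $\lambda>0$.

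### 5.2. *The cost function of DOOM*

For $\theta\in(0,1)$, the cost $C_\theta$ used in the experiments with DOOM interpolates linearly between the points
$$(-1,\,1.2),\qquad(0,\,1.1),\qquad(\theta,\,0.1),\qquad(1,\,0).$$
Let $r_\theta$ be the infimum of the ratios $r\ge1$ for which attaining $r\cdot\mathrm{opt}(C_\theta)$ is easy. By Corollary 8, every smaller ratio is hard.

**Corollary 10.** *If $\theta\ge5/6$, a single base classifier minimizes the cost $C_\theta$. If $\theta<5/6$, then*
$$1<\frac{6(1+\theta)}{1+12\theta}\le r_\theta\le6(1-\theta).$$
*As $\theta\to0$, we have $6-66\theta\le r_\theta\le6-65\theta+O(\theta^2)$.*

**Proof:** The chord is $0.6(1-\beta)$, and it lies below $C_\theta$ exactly when $\theta\ge5/6$. For smaller $\theta$, the function $\check C_\theta$ interpolates $(-1,1.2)$, $(\theta,0.1)$ and $(1,0)$, so
$$\check C_\theta(0)=\frac{1+12\theta}{10(1+\theta)}. \tag{5}$$

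Checking $z=0,\theta,1$ shows that $C_\theta(z)+C_\theta(-z)\ge1.2$ for all $z$. At $\beta=0$ every committee has a symmetrically distributed margin, so $C_\theta^\pi(0)\ge0.6$. Therefore $r_\theta\ge0.6/\check C_\theta(0)$, which gives both lower bounds. Checking $\beta=-1,\theta,1$ shows that the chord, which is a surrogate, is at most $6(1-\theta)\check C_\theta$. This gives the first upper bound.

For the second we use a larger committee. For odd $N$, let $M_N(\beta)$ be the probability that $N$ independent votes of mean $\beta$ have a negative sum. Then $M_N'(\beta)=-c_N(1-\beta^2)^{(N-1)/2}$, where $c_1=1/2$ and $c_N\to\infty$. Fix $N$ with $c_N>7$, and suppose $\theta\le1/N$.

Let $\pi$ average $N$ votes with probability $p$, and use one vote otherwise. The resulting margin never lies in $[0,\theta)$. Outside that interval, $C_\theta(z)\le\mathbf 1[z<0]+0.1(1-z)/(1-\theta)$. Hence $C_\theta^\pi\le G$, where
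$$G(\beta)=\frac{0.1(1-\beta)}{1-\theta}+pM_N(\beta)+(1-p)M_1(\beta).$$

Put $r=G(0)/\check C_\theta(0)=6-65\theta+O(\theta^2)$, which does not depend on $p$. The slope of $r\check C_\theta$ at zero tends to $-6.6$. For small $\theta$ we can therefore choose $p$ so that $G$ is tangent to $r\check C_\theta$ at zero. On $[-1,0]$, $G$ is concave and so lies below $r\check C_\theta$. On $[0,1]$ it is convex, with $G(\theta)=0.1r+O(\theta^3)$ and $G(1)=0$. Thus $G\le(r+O(\theta^3))\check C_\theta$ everywhere, and Corollary 8 applies. ∎

So, as $\theta\to0$, the best worst-case ratio for the cost of DOOM approaches the ratio obtained by returning one base classifier.

### 5.3. *Test error*

Suppose that a Lipschitz cost $\Phi$ dominates the misclassification indicator. By Theorem 1, its exact minimizer on a large sample has error at most about $\min_f\mathbf E_P[\Phi(yf(x))]$. A learner might hope to achieve this error without minimizing $\Phi$, perhaps using a classifier that is not a weighted vote. The next theorem gives the exact multiple of this quantity that can be guaranteed.

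**Theorem 11.** *Let $\Phi\ge0$ be Lipschitz with $v=\check\Phi(0)>0$, and write $\Phi^*=\min_{f\in\mathrm{co}(H)}\mathbf E_P[\Phi(yf(x))]$.*

1. *A voting method with $O(\epsilon^{-2})$ calls and $O(\epsilon^{-2}\ln|H|)$ examples has expected error at most $\Phi^*/(2v)+\epsilon$. The constants depend only on $\Phi$.*
2. *There is $c=c(\Phi,\epsilon)>0$ such that the following holds for all large $n$ and all $m$. Suppose that a learner sees $m$ examples, accesses $H$ only through at most $cn$ base learner calls, and outputs an arbitrary classifier. Then there are $X$, $P$ and $H$, with $|H|\le4n$ and $\Phi^*\le v+\epsilon$, on which its expected error is at least $1/2-\epsilon$.*

**Proof:** A supporting line to $\check\Phi$ at zero gives $\Phi\ge v\phi$, where $\phi(\alpha)=\max(0,1-\lambda\alpha)$ for some real $\lambda$. By Theorem 1, the first stage of Theorem 4 finds $g$ such that $\mathbf E_P[\phi(yg(x))]\le\Phi^*/v+2\epsilon$ in expectation over the sample.

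We now use a random threshold, as in Kalai et al. (2008). Output $(\lambda g+Uh)/(1+|\lambda|)$, where $h$ is any returned classifier and $U$ is uniform on $[-1,1]$. On each example this errs with probability at most $\phi(yg(x))/2$, which proves part 1.

For part 2, take $\mu$ with mean zero and $\mathbf E_\mu\Phi=v$, as in the proof of Corollary 8. Let $P$ be uniform on the examples $(x,y(x))$ for $x\in X=\{1,\dots,M\}$, where the labels are independent uniform signs. Let $d_1,\dots,d_n$ be independent uniform classifiers. Independently for each $x$, draw $\alpha_x\sim\mu$ and let $y(x)p_1(x),\dots,y(x)p_K(x)$ be independent signs of mean $\alpha_x$. Take $H=H_1$, as in Lemma 5, with $n\ge K$.

Choose $K$, depending only on $\Phi$ and $\epsilon$, so that the expected $\Phi$-cost of $K^{-1}\sum_jp_j$ is at most $v+\epsilon/2$. For sufficiently large $M\ge2m/\epsilon$, the law of large numbers gives $\Phi^*\le v+\epsilon$ except with probability $\epsilon/4$.

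Given the labels and the sample, each $p_j$ is a uniform classifier independent of $d_1,\dots,d_n$. With $c=\epsilon/(4K)$, Lemma 5 shows that the runs on $H_0$ and $H_1$ differ with probability at most $\epsilon/4$. The run on $H_0$ is independent of the unseen labels, so its expected error is at least $(1-m/M)/2\ge1/2-\epsilon/4$. Discarding the two exceptional events and averaging gives the required instance. ∎

For DOOM, (5) shows that $v\ge1/2$ exactly when $\theta\ge4/7$; for $\theta\ge5/6$ we have $v=0.6$. Thus a learner making $o(|H|)$ calls can guarantee error within every $\epsilon$ of the least expected $C_\theta$-cost if and only if $\theta\ge4/7$. For small $\theta$, a combination of cost about $0.1$ may exist while the learner does essentially no better than guessing.

## 6. Conclusions

We have determined the cost that can be guaranteed when a margin cost function is optimized over both the base classifiers and their weights. For each Lipschitz cost and each margin distribution, the threshold $V_C(\mu)$ is approached by minimizing a convex surrogate and reweighting the resulting classifiers. Going below it takes linearly many calls to the base learner, and is NP-hard for two-level trees. In the worst case, therefore, letting a nonconvex cost select the classifiers gains nothing over a well-chosen convex one.

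These results do not conflict with the improvements that DOOM achieved in experiments with decision stumps. They are worst-case statements, and their force is greatest for large base classes. When $H$ can be listed, trying all averages of $\lceil1/\epsilon^2\rceil$ classifiers comes within $L\epsilon$ of the minimum cost.

Two questions remain. One is whether $\min_{f^*}V_C(\mu_{f^*})$ can be approached with a number of calls polynomial in $1/\epsilon$ when no target distribution is supplied. The other is whether the lower bound on test error in Theorem 11 has a computational counterpart for a natural base class.
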